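# Electricity Pooling Markets with Start-Up Costs: Regular Efficient Mechanisms Need Exponentially Many Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rasouli and Teneketzis showed that two numbers per producer suffice to implement efficient production in Nash equilibrium when demand is elastic and private costs are convex. We determine what happens when running a plant also incurs a fixed start-up cost. We consider $N\ge4$ producers and regular mechanisms. Regularity is a weak continuity condition that prevents packing several real numbers into one.

For one period, the least dimension of the message space is $N\binom{N}{\lfloor N/2\rfloor}+O(N)$. For $T\ge2$ periods, with variable costs that may couple the periods, it lies between $\sqrt{N/(2T)}\,2^{(N-1)T}$ and $3(N+T)2^{NT}$. The lower bounds hold for every sufficiently small, publicly known start-up cost, even if the variable costs are known up to an arbitrarily small smooth error. The upper bounds come from individually rational, budget balanced mechanisms that pay the marginal price plus an uplift.

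## I. Introduction

### A. Motivation

An Independent System Operator (ISO) must decide how much producers should report. Rasouli and Teneketzis [1] showed that, with convex costs, a quantity and a price can replace the whole supply curve. Their mechanism has $2N$ message coordinates. It is individually rational, budget balanced and price efficient, and its non-trivial Nash equilibria (NE) maximize welfare. Their model has one period and no start-up costs, and they list markets over a time horizon as an open direction. We ask how much of this economy in messages survives start-up costs.

Three lines of earlier work bear on the question.

The first concerns convex economies. There, messages of dimension linear in the number of agents are necessary and sufficient, both to verify efficiency [2], [3] and to implement it in NE [4].

The second concerns general nonconvexities. Calsamiglia [5] showed that no finite-dimensional message space suffices for a broad class of increasing-returns technologies. Nisan and Segal [6] proved lower bounds for indivisible objects. These are exponential in the number of distinct objects and linear in the number of identical ones. These are the closest results we know, but they do not settle our question, where a one-period cost is convex except for a single jump at zero. In fact, we show that finite dimension suffices here.

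The third concerns pricing. Scarf [8] stressed that indivisibilities destroy the price test for optimality. Later work constructs prices for unit commitment [9]–[11]. It takes cost data as input and does not ask how much must be elicited.

To our knowledge, neither a superlinear lower bound nor a finite upper bound was known for this class of costs.

### B. Contributions of the paper

Let $B=\binom{N}{\lfloor N/2\rfloor}$, so that $NB\sim\sqrt{2N/\pi}\,2^N$.

1. For one period, every regular efficient mechanism has dimension at least $NB$, and dimension $NB+7N+2$ is attained. For twenty producers, the 40 numbers of [1] become at least 3,695,120.
2. For one period, optimality can always be certified with $O(2^N/\sqrt N)$ trial prices, and this order is sometimes necessary.
3. For $T\ge2$ coupled periods, the base-two logarithm of the least dimension of a regular efficient mechanism is $NT+O(T+\log N)$.
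4. Without regularity or exact efficiency, a counting version of the lower bound holds as the tolerated welfare loss tends to zero.

### C. Organization

Sections II and III give the model and the objective. Section IV studies the centralized problem. Section V states the lower bounds, Section VI presents the mechanisms, and Section VII concludes. Appendices A–C contain the proofs, and Appendix D contains examples.

## II. The Model

Let $I=\{1,\dots,N\}$ be the set of producers, and index the periods by $h=1,\dots,T$.

**(A1)** $N\ge4$. Producer $i$ has a known capacity $x_i>0$ and produces $q_i\in X_i=[0,x_i]^T$. A capital letter denotes a total, as in $Q=\sum_iq_i$.

**(A2)** Producer $i$ privately knows its cost
$$C_i(q_i)=F_i\,|\{h:q_{ih}>0\}|+c_i(q_i).$$
Here $F_i>0$, and $c_i$ is continuously differentiable, nondecreasing and strictly convex, with $c_i(0)=0$.

**(A3)** A producer that is paid $t_i$ has utility $t_i-C_i(q_i)$.

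**(A4)** Demand is non-strategic and has utility $U(Q)-\sum_it_i$, where $U(Q)=\sum_hu(Q_h)$. The known function $u$ is continuous on $[0,\infty)$, with $u(0)=0$. On $(0,\infty)$ it is $C^2$, with $u'>0>u''$. We write $D=(u')^{-1}$.

**(A5)** There are no transmission constraints.

For $T=1$, this is the market of [1] with start-up costs added. For $T\ge2$, the fixed cost is paid in each period of operation, and $c_i$ may couple the periods, for example through fuel use or ramping.

Let $\mathcal E$ be the set of all cost profiles, with distance $\max_i(|F_i-F_i'|+\sup|c_i-c_i'|)$. We call $c_i$ *smooth* if it is also $C^\infty$, with positive partial derivatives and positive definite Hessian throughout $X_i$.

## III. Objective and Method of Approach

A production profile is *efficient* if it maximizes the welfare $U(Q)-\sum_iC_i(q_i)$. A mechanism consists of message sets $\mathcal M_i\subseteq\mathbb R^{d_i}$ and an outcome function that assigns productions and payments. Its *dimension* is $\sum_id_i$. As in [1], NE means pure Nash equilibrium.

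**Definition 1.** Let $\mathcal E'\subseteq\mathcal E$.

- A mechanism is *efficient on $\mathcal E'$* if, at every profile in $\mathcal E'$, it has an efficient NE and every NE with non-zero production is efficient.
- It is *regular on $\mathcal E'$* if, for every continuous map from a nonempty open set $\Theta\subseteq\mathbb R^d$ into $\mathcal E'$, an efficient NE can be selected continuously on some nonempty open subset of $\Theta$.

The first condition tolerates the trivial equilibrium of [1]. The second is a weak form of the local threadedness of Mount and Reiter [3]. It allows discontinuous outcome functions and integer messages. The mechanism of [1] satisfies it on convex costs. Some such condition is needed, since digits of different numbers could otherwise be interleaved.

For the lower bounds, we construct markets in which exponentially many commitments are optimal, each at different operating points. We then apply the classical argument of mixing two cost profiles that share a message [2], [3]. For the upper bounds, we turn short certificates of optimality into tariffs.

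## IV. The Centralized Problem

A *commitment* is a set $S\subseteq I\times\{1,\dots,T\}$. Put $S_i=\{h:(i,h)\in S\}$ and $A(S)=\{i:S_i\ne\emptyset\}$. When $T=1$, we identify $S$ with $A(S)$. Define
$$W(S)=\max_{\operatorname{supp}q\subseteq S}\Big[U(Q)-\sum_ic_i(q_i)\Big]-\sum_iF_i|S_i|.$$
The maximizer $q^S$, called the *dispatch* of $S$, is unique. The maximal welfare is $W^*=\max_SW(S)$. We call $S$ *optimal* if $W(S)=W^*$. Since $F_i>0$, the dispatch of an optimal $S$ is efficient and has support exactly $S$.

Let $\bar x=1+\sum_ix_i$. For $p\in\mathbb R^T$, put
$$\sigma_S(p)=\sum_{h\in\bigcup_iS_i}\ \max_{0\le d\le\bar x}[u(d)-p_hd],$$
$$\pi_{i,S}(p)=\max_{\operatorname{supp}q_i\subseteq S_i}[p\cdot q_i-c_i(q_i)]-F_i|S_i|,\qquad f_S=\sigma_S+\sum_{i\in A(S)}\pi_{i,S}.$$
Set $p^S_h=u'(Q^S_h)$ for $h\in\bigcup_iS_i$, and $p_h^S=0$ otherwise.

**Lemma 1.** $W(S)\le f_S(p)$ for all $p$, with equality at $p^S$. If $Q^S_h>0$ for every $h$, equality holds only at $p^S$. Moreover, $q^S$, $p^S$ and $W(S)$ are continuous in the cost profile.

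**Lemma 2.** Let $T=1$. If $S\subset R$ are both optimal, then $|R\setminus S|\le1$.

With $n_1=\lfloor N/2\rfloor$ and $n_2=\lceil N/2\rceil$, let
$$K=2^{n_2}\binom{n_1}{\lfloor n_1/2\rfloor}+2^{n_1}\binom{n_2}{\lfloor n_2/2\rfloor}\sim2\sqrt2\,B.$$

**Theorem 1 (Price test).** Let $T=1$. For every cost profile there are at most $K$ prices such that each nonempty $S$ satisfies $f_S(p)\le W^*$ at one of them. Some profiles require at least $\binom{N+1}{\lfloor N/2\rfloor+1}\sim2B$ prices.

## V. The Lower Bounds

Put $J=I$ if $T=1$, and $J=I\setminus\{1\}$ if $T\ge2$. Let $n=|J|T$ and $k=\lfloor n/2\rfloor$. Let $\mathcal F$ consist of the commitments that contain exactly $k$ or $k+1$ pairs $(j,h)$ with $j\in J$ and, if $T\ge2$, all pairs $(1,h)$.

**Definition 2.** A cost profile is *separated* if:

- its optimal commitments are exactly those in $\mathcal F$;
- $0<q^S_{ih}<x_i$ whenever $(i,h)\in S\in\mathcal F$;
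- for each $i$, the points $q_i^S$ with $S\in\mathcal F$ and $i\in A(S)$ are pairwise distinct.

Given $F>0$, functions $c_i^0$, an integer $r\ge2$ and $\eta>0$, let $\mathcal E_{r,\eta}$ be the set of profiles in which, for all $i$, $F_i=F$, $c_i$ is smooth, and $\|c_i-c_i^0\|_{C^r}<\eta$.

**Lemma 3.** There is $F_0>0$, depending on $N$, $T$, $u$ and the capacities, with the following property. For each $F\in(0,F_0]$ there are convex quadratic functions $c_i^0$ such that every $\mathcal E_{r,\eta}$ contains a separated profile. If $T=1$, the $c_i^0$ are given by one common quadratic, and the prices $p^S$, $S\in\mathcal F$, of the separated profile are distinct.

Fix such $F$ and $c_i^0$, and any $r$ and $\eta$. Define
$$\underline d=\begin{cases}NB,&T=1,\\ \sqrt{N/(2T)}\;2^{(N-1)T},&T\ge2.\end{cases}$$

**Theorem 2 (Dimension).** Every mechanism that is efficient and regular on $\mathcal E_{r,\eta}$ has dimension at least $\underline d$.

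**Theorem 3 (Approximate efficiency).** Consider a mechanism with a finite message space $\mathcal M$. Suppose that at every profile in $\mathcal E_{r,\eta}$ it has an NE, and every NE loses at most $\varepsilon$ in welfare. Then
$$\log_2|\mathcal M|\ge\tfrac12\,\underline d\,\log_2(1/\varepsilon)-O(1)\qquad(\varepsilon\to0).$$
The constant depends on the market and on $\mathcal E_{r,\eta}$, but not on the mechanism.

Neither theorem restricts payments. Giving up individual rationality or budget balance therefore does not help.

## VI. The Mechanisms

### A. Specification of the Mechanisms

**Certificates.** A *certificate* consists of:

- a production profile $\hat e$;
- numbers $\gamma_i$, with $\gamma_i=0$ whenever $\hat e_i=0$;
- for each commitment $S$, a vector $\xi_S\in\mathbb R^T$ and numbers $v_{i,S}$, $i\in A(S)$.

These must satisfy
$$\sigma_S(\xi_S)+\sum_{i\in A(S)}v_{i,S}\le w:=U(\hat E)-\sum_i\gamma_i\quad\text{for all }S.\tag{1}$$
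For $S=\emptyset$, this says $w\ge0$.

**Tariffs.** Given a certificate, put $\kappa_i(0)=0$ and $\kappa_i(\hat e_i)=\gamma_i$. For every other $q_i$, put
$$\kappa_i(q_i)=\max\{\xi_S\cdot q_i-v_{i,S}:S_i=\operatorname{supp}q_i\}.$$
Let $\hat p_h=u'(\hat E_h)$ when $\hat E_h>0$, and $\hat p_h=0$ otherwise. Producer $i$'s tariff is
$$\tau_i(q_i)=\kappa_i(q_i)+\max\{\hat p\cdot\hat e_i-\gamma_i,0\}.$$

**Message space.** A *coding* consists of a set $Z\subseteq\mathbb R^{d_0}$ of headers, an integer $b\ge0$, and a rule assigning a certificate to each $(z,y_1,\dots,y_N)\in Z\times(\mathbb R^b)^N$. We require two properties:

- $\hat e$ depends only on $z$, and every feasible $\hat e$ occurs;
- $\tau_i$ does not depend on $y_i$.

Each producer sends $e_i\in X_i$ and $y_i\in\mathbb R^b$. Producers 1 and 2 also send headers $z_1,z_2\in Z$. The dimension is $NT+Nb+2d_0$.

**Outcome function.** Producer $i$ produces $e_i$. The payments are
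$$\begin{aligned}t_1&=\tau_1(e_1;z_2,y)-\|\hat e(z_1)-e\|^2,\\ t_2&=\tau_2(e_2;z_1,y)-\|z_2-z_1\|^2,\\ t_i&=\tau_i(e_i;z_1,y),\qquad i\ge3.\end{aligned}\tag{2}$$
Demand pays $\sum_it_i$.

We use three codings.

*Coding I (any $T$).* The header is the whole certificate, and $b=0$. Here $d_0\le NT+N+(N+T)2^{NT}$.

*Coding II ($T=1$).* The header consists of $\hat e$, $\gamma$ and a list of $K$ pairs $(\xi,v)\in\mathbb R\times\mathbb R^N$, and $b=0$. Each nonempty $S$ uses the first pair that satisfies (1). Only headers that yield a certificate are allowed. Here $d_0=2N+K(N+1)$.

*Coding III ($T=1$).* The *block* of a nonempty $S$ has $|S|$ entries: $\xi_S$, and $v_{i,S}$ for all but the last member of $S$. The last value is defined by equality in (1). Take $b=B$. The header consists of a pair $(\hat e,\gamma)$ as above with $w\ge0$, the block of $I$, and an integer, so $d_0=3N+1$. The integer indexes a table. For each entry of each block $S\ne I$, the table specifies either a rational value or a coordinate of some $y_j$ with $j\notin S$. There are countably many such tables.

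In each coding, every $\hat e$ occurs: take $\gamma=0$ and, in Codings I and II, sufficiently negative $v$. In Coding III, $\tau_i$ uses only the header and blocks with $i\in S$, so it does not depend on $y_i$.

### B. Interpretation of the Mechanisms

The number $v_{i,S}$ is a claimed bound on producer $i$'s profit at the price $\xi_S$. The tariff lets the producer act on each such claim. If nobody wishes to, (1) proves that no other commitment is better. The tariffs are thus personalized nonlinear supporting prices, in the sense of [6], [7].

As in [12] and [1], no producer sets its own tariff, and quadratic penalties enforce agreement. In Coding III, the data for a commitment are announced once, by producers outside it. This is why incentives add only $O(N)$ coordinates.

### C. Properties of the Mechanisms

**Theorem 4 (Implementation).** Each of the three mechanisms is regular on $\mathcal E$, and has the following properties at every cost profile.

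1. An NE exists, and every NE is efficient.
2. At every NE, all producers and the demand have nonnegative utility.
3. The budget is balanced at every message profile, in the sense of [1]: demand pays exactly what the producers receive.
4. At every NE, $t_i=\max\{\hat p\cdot e_i,\gamma_i\}$, and $\hat p_h$ is the marginal cost of each producer with $0<e_{ih}<x_i$. At some NE, $\gamma_i=C_i(e_i)$ for all $i$.

Their dimensions are at most
$$3(N+T)2^{NT},\qquad 5N+2K(N+1),\qquad NB+7N+2,$$
respectively.

Hence, for $T=1$, the least dimension of a regular efficient mechanism on $\mathcal E$ lies between $NB$ and $NB+7N+2$. Coding II attains the optimal order $\sqrt N\,2^N$ without an integer message. Example 2 shows that an uplift cannot be avoided.

## VII. Conclusion and Reflections

The two-number bid of [1] depends on exact convexity. With arbitrarily small start-up costs, a regular efficient one-period mechanism needs $\binom N{\lfloor N/2\rfloor}$ numbers per producer on average, and eight more suffice.

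The lower bounds are worst-case statements built on ties and near-ties. The constant in Theorem 3 may be large, so that theorem does not exclude short bids at moderate accuracy. Our tariffs are discontinuous, and we give no process for reaching equilibrium. For fixed $T\ge2$, a factor of order $\sqrt N$ between our bounds remains open.

## Appendix A. Proofs for the Centralized Problem

**Proof of Lemma 1.** For $q$ supported in $S$ and any $p$,
$$U(Q)-\sum_ic_i(q_i)=\sum_h[u(Q_h)-p_hQ_h]+\sum_i[p\cdot q_i-c_i(q_i)].$$
Maximizing the brackets separately gives $W(S)\le f_S(p)$. Equality holds exactly when $q^S$ maximizes each of them.

The vector $p^S$ is finite, since $u'(0+)=\infty$ forces $Q_h^S>0$ in each period with a committed producer. The first-order conditions for $q^S$ show that it maximizes every bracket at $p^S$. Conversely, if $0<Q_h^S<\bar x$ maximizes $u(d)-p_hd$, then $p_h=u'(Q^S_h)$.

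Continuity follows from compactness and the uniqueness of $q^S$. ∎

The lemma remains true if one $c_i$ is merely convex. Indeed, the objective defining $W(S)$ is still strictly concave.

**Proof of Lemma 2.** Suppose $|R\setminus S|\ge2$, and put $y=q^S$ and $z=q^R$. Choose $i\in R\setminus S$, and let $\alpha=z_i/\sum_{j\in R\setminus S}z_j\in(0,1)$.

For the commitment $S\cup\{i\}$, use outputs $(1-\alpha)y_j+\alpha z_j$ on $S$. For $R\setminus\{i\}$, use $\alpha y_j+(1-\alpha)z_j$ on $S$. In both, committed producers outside $S$ produce $z_j$. The totals are $(1-\alpha)Y+\alpha Z$ and $\alpha Y+(1-\alpha)Z$.

Concavity of $u$ and convexity of the costs give
$$W(S\cup\{i\})+W(R\setminus\{i\})\ge W(S)+W(R)=2W^*.$$
Equality requires both $Y=Z$ and $y_j=z_j$ on $S$. These are incompatible, because $z$ is positive on $R\setminus S$. So the inequality is strict, a contradiction. ∎

**Proof of Theorem 1.** For nonempty $S$, the function $f_S$ is convex and tends to infinity as $p\to\pm\infty$. Thus $P_S=\{p:f_S(p)\le W^*\}$ is a compact interval containing $p^S$.

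Repeatedly select the smallest right endpoint among the intervals that contain no selected point. The selected points meet every $P_S$, and the intervals supplying them are pairwise disjoint. Let $\mathcal G$ be the corresponding family of commitments. We show that $|\mathcal G|\le K$.

Write $\pi_i$ for $\pi_{i,S}$ when $i\in S$. For distinct $S,R\in\mathcal G$, disjointness gives $f_R(p^S)>W^*\ge f_S(p^S)$, so
$$\sum_{i\in R}\pi_i(p^S)>\sum_{i\in S}\pi_i(p^S).\tag{3}$$
Each $\pi_i$ is continuous, nondecreasing, negative at $0$ and unbounded above. It therefore has a zero $\beta_i$. Let $I_1$ contain $n_1$ producers with the smallest $\beta_i$, let $I_2=I\setminus I_1$, and put $\beta=\max_{i\in I_1}\beta_i$.

*Case 1: $p^S\ge\beta$.* Then $\pi_i(p^S)\ge0$ on $I_1$. By (3), no other member of $\mathcal G$ arises from $S$ by deleting members of $I_1$. So the sets in this case with a given intersection with $I_2$ form an antichain on $I_1$.

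*Case 2: $p^S<\beta$.* Then $\pi_i(p^S)\le0$ on $I_2$. No other member of $\mathcal G$ arises from $S$ by adding members of $I_2$. So the sets in this case with a given intersection with $I_1$ form an antichain on $I_2$.

By Sperner's theorem [13], an antichain on $m$ elements has at most $\binom m{\lfloor m/2\rfloor}$ members. Adding the two cases gives $|\mathcal G|\le K$.

For the lower bound, take the profile of Lemma 3. By Lemma 1, $P_S=\{p^S\}$ for every $S\in\mathcal F$. These $\binom Nk+\binom N{k+1}=\binom{N+1}{k+1}$ prices are distinct. ∎

## Appendix B. Proofs of the Lower Bounds

We use the following *local adjustment*. Let $c$ be a smooth cost, and let $q^1,\dots,q^m$ be distinct non-zero points. Fix $C^\infty$ cutoffs $\chi_l$, equal to $1$ near $q^l$, with disjoint supports that avoid the origin. For data $(\tilde q^l,a_l,g_l)$ near $(q^l,c(q^l),\nabla c(q^l))$, set
$$\tilde c(q)=c(q)+\sum_l\chi_l(q)\big[a_l-c(\tilde q^l)+(g_l-\nabla c(\tilde q^l))\cdot(q-\tilde q^l)\big].\tag{4}$$
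Then $\tilde c$ has value $a_l$ and gradient $g_l$ at $\tilde q^l$. It depends continuously on the data in $C^r$, and it equals $c$ at the original data. Hence it is a smooth cost for nearby data. We prescribe partial derivatives only in committed periods and leave the others unchanged.

**Proof of Lemma 3.**

*Step 1: a quadratic market with ties.* Fix $\bar y\in(0,\min_ix_i)$. Put $\bar p=u'(\bar y)$, $a=\bar p/2$ and $\mu=(\bar p-a)/(2\bar y)$. For $j\in J$, let
$$c_j^0(q)=\sum_h(aq_h+\lambda q_h^2),$$
with $\lambda$ large. If $T\ge2$, let $c_1^0(q)=az+\mu z^2/T$, where $z=\sum_hq_h$.

At a price $p$ common to all periods, the total demand left for $J$ is
$$G(p)=\begin{cases}D(p),&T=1,\\ T\big[D(p)-(p-a)/(2\mu)\big],&T\ge2.\end{cases}$$
This function is continuous and strictly decreasing.

Consider a commitment with $s$ pairs from $J$. Assume $s\ge1$ if $T=1$, and that producer 1 always runs if $T\ge2$. For large $\lambda$, the equation
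$$G(p_s)=s\,(p_s-a)/(2\lambda)$$
has a solution $p_s>a$, strictly decreasing in $s$. Let each committed pair from $J$ produce $(p_s-a)/(2\lambda)$. This tends to $0$ as $\lambda\to\infty$.

If $T\ge2$, let producer 1 bring each period's total up to $D(p_s)$. Its marginal cost is then $p_s$. Since $G(\bar p)=0$, we have $p_s\to\bar p$, and its outputs tend to $\bar y$.

For large $\lambda$, all committed outputs are therefore interior and satisfy the first-order conditions. They form the dispatch. Its welfare before start-up costs depends only on $s$. Call it $V(s)$, with $V(0)=0$ when $T=1$.

Let $\psi(p)=(p-a)^2/(4\lambda)$. Apply Lemma 1 to two commitments that differ by one pair, each at the other's price. This gives
$$\psi(p_{s+1})<V(s+1)-V(s)<\psi(p_s).$$
When $T=1$ and $s=0$, we need only the left inequality, which holds because consumer surplus at $p_1$ is positive. So the increments of $V$ are positive and strictly decreasing. With
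$$F(\lambda)=V(k+1)-V(k),$$
the maximizers of $V(s)-sF(\lambda)$ are exactly $k$ and $k+1$.

The function $F(\lambda)$ is positive and continuous, and it tends to $0$. For $T=1$ this is because $V(k+1)\to0$. For $T\ge2$ it is because $\psi(p_k)\to0$.

Suppose $T\ge2$. As $\lambda\to\infty$ with $F=F(\lambda)$, the outputs of $J$ tend to zero in every commitment. Each $W(S)$ then tends to what producer 1 achieves alone in the periods $S_1$, without start-up costs. Its stand-alone problem over all periods has the unique solution $(\bar y,\dots,\bar y)$. So commitments in which it misses a period are suboptimal for large $\lambda$.

Thus $\mathcal F$ is exactly the optimal family for all $\lambda\ge\lambda_0$. Every $F\le F_0:=F(\lambda_0)$ arises from some such $\lambda$.

*Step 2: separating the prices.* We adjust the members of $J$ one at a time. Let $P$ be the set already adjusted. Two commitments in $\mathcal F$ belong to the same *$P$-class* if they have the same size and agree on every producer in $P$. We maintain three properties:

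- the optimal family is $\mathcal F$;
- each $S\in\mathcal F$ has interior committed outputs and one price $p(S)$ in all periods;
- $p(S)=p(R)$ exactly when $S$ and $R$ are in the same $P$-class.

Step 1 establishes these for $P=\emptyset$.

Take $j\in J\setminus P$, and consider the $(P\cup\{j\})$-classes with $S_j\ne\emptyset$. In such a class, $j$ produces $(p(S)-a)/(2\lambda)$ in each period of $S_j$. This point determines $S_j$ and $p(S)$, and hence the class. So (4) can adjust $c_j$ independently for each class.

For each such class, choose a new price $p'$ close to $p(S)$. Make the choices so that all $(P\cup\{j\})$-classes have different prices, including the unchanged classes with $S_j=\emptyset$. For $S$ in the class, assign outputs as follows.

- Every other member of $J$ maximizes its profit at $p'$ over its committed periods.
- Producer $j$ supplies the remainder of $G(p')$, divided equally among its committed periods.
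- If $T\ge2$, producer 1 brings each period's total up to $D(p')$. By the definition of $G$, its marginal cost is $p'$.

The unadjusted members of $J$ have identical costs that are separable across periods. When $T\ge2$, producer 1's cost depends only on its total output. Hence $j$'s new point depends only on the class, and so does the welfare before subtracting $c_j$.

Use (4) to give $c_j$, at that point, marginal cost $p'$ in its committed periods and the value that makes welfare equal to $W^*$. As $p'\to p(S)$, these data tend to the old ones. For sufficiently small changes, $c_j$ is smooth and arbitrarily close to $c_j^0$ in $C^r$, and the assigned outputs are interior. They satisfy the first-order conditions, so they form the dispatch and $W(S)=W^*$.

Commitments with $S_j=\emptyset$ are unaffected. Those outside $\mathcal F$ remain suboptimal by continuity. The three properties therefore hold for $P\cup\{j\}$.

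When $P=J$, all prices are distinct. If $q_i^S=q_i^R\ne0$, then $p(S)=p(R)$, since both equal a marginal cost at that point. So each producer's operating points are distinct. This completes the proof for $T=1$.

*Step 3: strict convexity when $T\ge2$.* Fix cutoffs around all operating points of the members of $J$. Add $\delta\|q\|^2$ to $c_1$. As $\delta\to0$, dispatches and welfare values converge to the old ones. For small $\delta$, the operating points therefore stay distinct, with interior committed outputs, and those of $J$ stay where their cutoffs equal $1$.

For each $S\in\mathcal F$, choose an active $j\in J$. Add to $c_j$ the multiple of the corresponding cutoff that restores $W(S)=W^*$. These multiples tend to zero with $\delta$, and they change no marginal cost at an operating point. For small $\delta$, the resulting profile is separated and belongs to $\mathcal E_{r,\eta}$. ∎

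**Proof of Theorem 2.** Start from a separated profile, with dispatches $q^S$ and maximal welfare $W^*$.

*The test family.* For each $S\in\mathcal F$, choose $\rho_S$ near $1$ and numbers $g_{i,S}$ near $C_i(q_i^S)$, $i\in A(S)$, subject to
$$U(\rho_SQ^S)-\sum_{i\in A(S)}g_{i,S}=W^*.\tag{5}$$
Use (5) to eliminate the value of the lowest-numbered active producer. The remaining values all belong to members of $J$. Together with the $\rho_S$, they form a vector $\theta$ with
$$d=\sum_{S\in\mathcal F}|A(S)|$$
coordinates.

Since the profile is separated, (4) yields costs $C_i^\theta$ that have value $g_{i,S}$ at $\rho_Sq_i^S$, and marginal cost $u'(\rho_SQ_h^S)$ there for $h\in S_i$. On a small open set $\Theta$, these form a continuous family in $\mathcal E_{r,\eta}$. The dispatch of $S\in\mathcal F$ is $\rho_Sq^S$, with welfare $W^*$, and all other commitments remain worse.

By regularity, an efficient NE $m(\theta)$ can be selected continuously on a nonempty open subset of $\Theta$. We show that $m$ is injective.

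*Mixing.* Suppose $m(\theta)=m(\theta')$, and let $e$ be the resulting production. It is non-zero, because $\emptyset\notin\mathcal F$.

Fix $i$. Let $V_1$ be the welfare function when $i$ has its $\theta'$-cost and the others have their $\theta$-costs. Let $V_2$ be the welfare function of the opposite mixture. Both mixtures lie in $\mathcal E_{r,\eta}$. A producer's equilibrium condition involves only its own cost, so the common message is an NE of both. Thus $e$ maximizes both $V_1$ and $V_2$. Also, $V_1(e)+V_2(e)$ is the sum of the welfare of $e$ at $\theta$ and at $\theta'$. Hence
$$V_1(y)+V_2(z)\le2W^*\quad\text{for all feasible }y,z.\tag{6}$$

*The scales agree.* Each $S\in\mathcal F$ has a period in which at least two producers run. Let $i$ be one of them. In $y$, give $i$ the output $\rho'_Sq_i^S$ and every other $j$ the output $\rho_Sq_j^S$. In $z$, exchange $\rho_S$ and $\rho_S'$. The costs in $V_1(y)+V_2(z)$ add up to $\sum_j(g_{j,S}+g'_{j,S})$.

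In every period, $Y_h$ and $Z_h$ lie between $\rho_SQ_h^S$ and $\rho'_SQ_h^S$, and have the same sum as these two numbers. If $\rho_S\ne\rho'_S$, they lie strictly between them in the shared period. Strict concavity and (5) then contradict (6). So $\rho_S=\rho_S'$.

*The values agree.* Put $\Delta_{i,S}=g'_{i,S}-g_{i,S}$, with $\Delta_{i,S}=0$ if $i\notin A(S)$. For $S,R\in\mathcal F$, take $y=\rho_Sq^S$ and $z=\rho_Rq^R$ in (6). This gives
$$\Delta_{i,R}-\Delta_{i,S}\le0.\tag{7}$$
So $\Delta_{i,S}$ does not depend on $S$. Since $k\le n-T$, each $i\in J$ is idle in some member of $\mathcal F$. Hence $\Delta_{i,S}=0$ for all $i\in J$, and $\theta=\theta'$.

*Counting.* By invariance of domain, a nonempty open subset of $\mathbb R^d$ admits no continuous injection into a Euclidean space of smaller dimension. The mechanism therefore has dimension at least $d$.

For $T=1$,
$$d=k\binom Nk+(k+1)\binom N{k+1}=N\binom Nk=NB.$$
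For $T\ge2$, each $S\in\mathcal F$ has $|A(S)|\ge1+k/T\ge N/2$. The standard estimate for central binomial coefficients gives
$$|\mathcal F|=\binom{n+1}{k+1}\ge\frac{2^{n+1}}{\sqrt{2(n+2)}}\ge\frac{2^{n+1}}{\sqrt{2NT}}.$$
Thus $d\ge\underline d$. ∎

**Proof of Theorem 3.** In the test family, fix every $\rho_S=1$. Since $|A(S)|\ge2$, there remain $d'=d-|\mathcal F|\ge\underline d/2$ parameters.

Suppose two parameter vectors share an NE. The mixing argument gives (6) with $2W^*+2\varepsilon$ on the right, and hence (7) with $2\varepsilon$ on the right. So the two vectors differ by at most $2\varepsilon$ in every coordinate. Distinct points of a grid of mesh $3\varepsilon$ therefore need distinct messages. A fixed cube of parameters contains $\Omega(\varepsilon^{-d'})$ such points. ∎

## Appendix C. Proof of Theorem 4

*Equilibria.* In (2), no producer can alter its own tariff. Producers 1 and 2 can each combine any output with a zero penalty. A message profile is therefore an NE exactly when $z_1=z_2$, $\hat e(z_1)=e$, and each $e_i$ maximizes $\kappa_i-C_i$.

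*Efficiency.* At an NE, put $\delta_i=\gamma_i-C_i(e_i)$. Comparison with zero output gives $\delta_i\ge0$.

Let $q$ be feasible, with support $S$. For $i\in A(S)$, optimality of $e_i$ gives
$$\xi_S\cdot q_i-v_{i,S}-C_i(q_i)\le\delta_i.$$
If $q_i=e_i$, this follows by taking a limit along $\alpha q_i$ as $\alpha\uparrow1$. Summing and using (1),
$$U(Q)-\sum_iC_i(q_i)\le w+\sum_{i\in A(S)}\delta_i.\tag{8}$$
The welfare of $e$ is $w+\sum_{i\in I}\delta_i$, so $e$ is efficient.

*Payments.* At an NE, $t_i=\max\{\hat p\cdot e_i,\gamma_i\}\ge C_i(e_i)$. The statement about marginal costs is the first-order condition for efficiency. Budget balance holds by construction.

Applying (8) to $e$ with producer $i$ shut down gives
$$\gamma_i\le U(E)-U(E-e_i).$$
By concavity, $\hat p\cdot e_i$ obeys the same bound. In a period with $E_h>0$, concavity also gives $u(E_h)-u(E_h-e_{ih})\le(e_{ih}/E_h)\,u(E_h)$. Summing yields $\sum_it_i\le U(E)$, so demand has nonnegative utility.

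*Existence and regularity.* Call a certificate *truthful* if:

- $\hat e=q^{S^*}$ for an optimal $S^*$;
- $\gamma_i=C_i(\hat e_i)$ for all $i$;
- $v_{i,S}\ge\pi_{i,S}(\xi_S)$ for all $S$ and all $i\in A(S)$.

Then $w=W^*$, and $\kappa_i\le C_i$ with equality at $\hat e_i$. So every encoding of a truthful certificate gives an NE.

For each coding, we cover $\mathcal E$ by countably many closed sets, on each of which such an encoding can be chosen continuously. This proves existence. It also proves regularity: by Baire's theorem, the preimage of one of these sets in $\Theta$ has nonempty interior.

On the closed set where a given $S^*$ is optimal, $\hat e$ and $\gamma$ are continuous, because the support of $q^{S^*}$ is fixed. It remains to choose the other data.

*Coding I.* Take $\xi_S=p^S$ and $v_{i,S}=\pi_{i,S}(p^S)$. Lemma 1 gives both (1) and continuity.

*Coding II.* List the prices selected in the proof of Theorem 1, with $v_i=\pi_i(\xi)$. Repeat entries if necessary.

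These prices are right endpoints of intervals $P_S$, and each such endpoint is continuous in the costs. Indeed, if $W(S)<W^*$, the convex function $f_S$ crosses $W^*$ strictly at that endpoint. If $W(S)=W^*$, then $P_S=\{p^S\}$ by Lemma 1. For each $\epsilon>0$, the intervals of sufficiently close profiles then contain a point near $p^S$ and exclude $p^S\pm\epsilon$.

Fix the $K$ commitments whose endpoints are used. The set of profiles at which these endpoints meet every $P_S$ is closed, and finitely many such sets cover $\mathcal E$.

*Coding III.* Let $\mathcal O$ be the family of optimal commitments. For $S=I$ and for nonempty $S\in\mathcal O$, use the entries $p^S$ and $\pi_i(p^S)$.

For any other nonempty $S$, choose a rational $\xi_S$ with $f_S(\xi_S)<W^*$. Round the values $\pi_i(\xi_S)$ slightly upward to rationals, preserving that inequality. In both cases the last value, defined by equality in (1), is at least the corresponding profit. So the certificate is truthful.

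We must place the entries of the blocks in $\mathcal O\setminus\{I\}$ in distinct coordinates, each belonging to a producer outside its block. First divide each entry of $S$ equally among the $N-|S|$ outsiders.

Fix $j$, and let $\alpha_s\in[0,1]$ be the fraction of the $s$-subsets of $I\setminus\{j\}$ that lie in $\mathcal O$. By Lemma 2, a chain contains at most two optimal sets. Averaging over maximal chains, as in [13], gives $\sum_s\alpha_s\le2$. The load on $j$ is therefore
$$\sum_{s=1}^{N-1}\alpha_s\binom{N-1}s\frac{s}{N-s}=\sum_{s=1}^{N-1}\alpha_s\binom{N-1}{s-1}\le B,$$
because the two largest binomial coefficients of order $N-1$ sum to $B$. By integrality of network flows, the entries can be assigned whole, with at most $B$ per producer.

Finally, fix $\mathcal O$ and the resulting table. Consider the profiles at which all members of $\mathcal O$ are optimal and the rational blocks, completed with $w=W^*$, satisfy $v_{i,S}\ge\pi_i(\xi_S)$. They form a closed set. On it the other entries are continuous, and unused coordinates can be set to zero. Countably many such sets cover $\mathcal E$.

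The dimension bounds follow from the formula $NT+Nb+2d_0$. ∎

## Appendix D. Examples

Take $T=1$, four producers of capacity $7$, and $c_i(q)=q+q^2/2$. Let $u(d)=13d-d^2/2$ on $[0,12]$, extended to satisfy (A4). With $s$ producers running, each produces $12/(s+1)$. Welfare before start-up costs is $36,\ 48,\ 54,\ 57.6$ for $s=1,2,3,4$.

**Example 1.** Let $F=6$. All six pairs are optimal at price $5$, and all four triples are optimal at price $4$. For small $\epsilon>0$, the first adjustment in Lemma 3 can be taken as
$$c_1(4-2\epsilon)=12-10\epsilon-\epsilon^2,\qquad c_1'(4-2\epsilon)=5+\epsilon,$$
$$c_1(3-3\epsilon)=7.5-12\epsilon-1.5\epsilon^2,\qquad c_1'(3-3\epsilon)=4+\epsilon.$$
All ten commitments remain optimal, now at four prices. Continuing gives ten distinct prices and a lower bound of $6\cdot2+4\cdot3=24$ coordinates, compared with $8$ in [1].

**Example 2.** Let $F=5$. Only the triples are optimal. Each running producer has cost $12.5$ and earns $12$ at the marginal price $4$. So no efficient, individually rational mechanism can pay only the marginal price.
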